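# On the Critical Control Amplitude of Single-Input Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-input system with quadratic drift and constant control vector field can be small-time locally controllable (STLC) with a strong actuator and fail to be so with a weak one. The amplitude at which this change occurs is determined when the linearization misses one direction, the Hermes–Sussmann condition holds, and a certain cubic bracket has a nonzero component in the missing direction. Under the constraint $|u|\le M$, such a system is STLC for $M>M_*$ and is not for $M<M_*$, where $M_*=\sqrt{24/5}\,|\lambda|$ and $\lambda$ is a ratio of two brackets. It also fails to be STLC at $M=M_*$ in dimension three and, under an explicit nondegeneracy condition, in every dimension. The proof rests on a sharp necessary condition for analytic single-input affine systems, which extends Kawski's condition from arbitrarily small controls to a prescribed bound. Thresholds are computed for Sprott rings driven at two adjacent nodes and for the Lorenz system with a repeated eigenvalue.

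## 1. Introduction

Every actuator saturates, yet the classical tests for local controllability take no account of the saturation level. The Kalman rank condition, the Hermes–Sussmann necessary condition [12] and Sussmann's sufficient condition [13] all ask whether some vectors lie in the span of others, and the answer does not change when the control vector is rescaled. The same is true of the criteria for quadratic systems given by Melody, Başar and Bullo [10] and by Aguilar [1]. More recently, Mouyebe and Bloch [11] studied a class of quadratic systems with controls in a fixed bounded set. For the single-input Sprott and Lorenz systems, the latter away from one resonance, they found that STLC amounts to controllability of the linearization. The bound again plays no role.

This leads to the question studied here. *When the linearization of a single-input quadratic system is not controllable, how strong must the actuator be?*

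It is known from examples that the bound can matter for general nonlinear systems. Kawski [7] proved a necessary condition for STLC with arbitrarily small controls. An example with quartic drift shows that this condition is no longer necessary when large controls are allowed; see [8, p. 452] and [3, Section 6]. Beauchard and Marbach [3] extended Kawski's condition to many other brackets, again for small controls. Giraldi, Lissy, Moreau and Pomet [6] studied bounded controls for a class of two-input systems. Closest in spirit to our result is [4, Proposition 1.21], which shows that one particular system becomes STLC when a coefficient of its drift exceeds the best constant in a functional inequality. The subject is surveyed in [9]. We are not aware of an earlier criterion that gives the exact critical amplitude for a general class of single-input systems.

In this work we obtain such a criterion. First, we compute the closed convex cone generated by the values of three integrals along the loops of a double integrator with bounded input. This yields a necessary condition for STLC with a prescribed bound, valid for any analytic drift (Theorem 2.5). Next, we prove a converse in the interior of the cone, under rank assumptions (Theorem 3.1). We then treat the critical amplitude itself, where the leading terms cancel (Theorem 3.2). For quadratic drifts these results combine into Theorem 3.3, which answers the question completely in dimension three (Proposition 3.5).

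Finally, we return to the Sprott and Lorenz systems. For instance, a Sprott ring of even length $n\ge4$ with damping $\mu\ge0$, driven by one input at two adjacent nodes, is STLC if and only if $M>\sqrt{6/5}\,(1+\mu)$.

### 1.1. Setup and Notation

For $M>0$ and $n\ge2$ we consider
$$\Sigma(M):\qquad \dot x=f_0(x)+uf,\qquad x(0)=0\in\mathbb R^n,\qquad |u|\le M,$$
with measurable controls. The vector $f\neq0$ is constant, and $f_0$ is analytic near the origin with $f_0(0)=0$. Any analytic control field that does not vanish at the origin can be made constant by a change of coordinates. The system is *STLC* if, for every $T>0$, the points reachable in time at most $T$ form a neighborhood of the origin.

Following [11], put $L=Df_0(0)$, $\Psi=D^2f_0(0)$ and $\Phi(x)=\frac12\Psi(x,x)$. The drift is *quadratic* if $f_0(x)=Lx+\Phi(x)$. This includes the class $\mathcal C$ of [11].

Let $V=\operatorname{Span}\{L^jf: j\ge0\}$. Let $N$ be the smallest $L$-invariant subspace containing $f$, $\Phi(f)$ and $D^3f_0(0)(f,f,f)$. We write $\pi$ for the projection onto $\mathbb R^n/N$, and keep the letter $L$ for the induced map. Define
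$$
\begin{aligned}
W&=\Phi(Lf)-\Psi(f,L^2f)+\tfrac12L\Psi(f,Lf),\\
P&=\tfrac12D^3f_0(0)(f,f,Lf)-\Psi(f,\Phi(f)),\\
Q&=\tfrac1{24}D^4f_0(0)(f,f,f,f).
\end{aligned}\tag{1.1}
$$
With $[X,Y]=DY\,X-DX\,Y$ and $g=[f,f_0]$, these are the values at the origin of $\frac12ad_g^2f_0$, $\frac12[g,[f,g]]$ and $\frac1{24}ad_f^4f_0$. Up to the numerical factors, they are the brackets $W_2$, $P_{1,2}$ and $Q_{1,1,1}$ of [3]. For a quadratic drift, $P=-\Psi(f,\Phi(f))$ and $Q=0$. For $m\in\mathbb R^3$ put
$$\Lambda_M(m)=m_1W+Mm_2P+M^2m_3Q.$$
Replacing $f$ by $Mf$ multiplies $W,P,Q$ by $M^2,M^3,M^4$. In proofs we may therefore take $M=1$.

A function $F(y,v)$ has *weight* $k$ if $F(\epsilon^2y,\epsilon v)=\epsilon^kF(y,v)$ for all $\epsilon>0$. We write $\omega=|v|+|y|^{1/2}$. The constants $c,C>0$ and those implied by $O(\cdot)$ never depend on the control.

### 1.2. Notable Examples

**The Sprott ring.** For $n\ge3$ and $\mu\in\mathbb R$, with indices modulo $n$, the free dynamics is
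$$\dot x_i=-\mu x_i-x_{i-1}+x_{i+1}^2.\tag{1.2}$$
This drift belongs to $\mathcal C$, and $n=3$ gives the Sprott system of [11].

**The Lorenz system.** For $\sigma,\rho,\beta>0$,
$$f_0(x)=\big(\sigma(x_2-x_1),\ \rho x_1-x_2-x_1x_3,\ -\beta x_3+x_1x_2\big).\tag{1.3}$$
The analysis in [11] excludes the resonance $(\beta-\sigma)(\beta-1)=\sigma\rho$. At this resonance no single control vector makes the linearization controllable.

## 2. A Necessary Condition for a Prescribed Amplitude

We first recall the Hermes–Sussmann condition, which holds for every bound.

**Proposition 2.1** ([12, Proposition 6.3]). *If $\Sigma(M)$ is STLC for some $M$, then $\Phi(f)\in V$.*

**The moment cone.** A *loop* is a trajectory of $\dot y=v$, $\dot v=u$, $|u|\le1$, that starts and ends at $y=v=0$. Its *moment* is the vector $\big(\int y^2,\int yv^2,\int v^4\big)$. Define
$$
\Gamma(s)=\begin{cases}\frac95s^2+\frac23,&|s|\le\frac56,\\[2pt] s^2+\frac43|s|+\frac19,&|s|\ge\frac56,\end{cases}
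$$
and
$$K=\{m:\ m_3>0,\ m_1\ge m_3\,\Gamma(m_2/m_3)\}\ \cup\ \{(m_1,0,0):\ m_1\ge0\}.$$
The function $\Gamma$ is $C^1$ and convex, and $\Gamma(s)\ge s^2+\frac23$. Hence $K$ is a closed convex cone with compact base $K\cap\{m_1=1\}$.

The next two lemmas show that $K$ is the closure of the set of moments. The first uses a homogeneous verification function with a parabolic switching curve, an idea that comes from Fuller's problem [5], [14].

**Lemma 2.2.** *Let $\mathcal L=c_1y^2+c_2yv^2+c_3v^4$, where $\sum c_im_i>0$ for all $m\in K\setminus\{0\}$. Then there are $\delta>0$ and a $C^1$ function $F$ of weight $5$ such that*
$$\mathcal L+v\,\partial_yF+u\,\partial_vF\ge\delta(y^2+v^4)\qquad\text{for all } y,v \text{ and } |u|\le1 .$$

*Proof.* By compactness of the base, the hypothesis persists when a small multiple of $y^2+v^4$ is subtracted from $\mathcal L$. So it suffices to obtain the inequality with right side $0$.

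Normalize $c_1=1$ and choose $s$ with $\Gamma'(s)=-c_2$. The hypothesis at $m=(\Gamma(s),s,1)$ gives $c_3\ge s\Gamma'(s)-\Gamma(s)$. It is enough to construct $F$ when equality holds.

If $|s|\le\frac56$, put $r=\frac35s$ and $h=y-rv^2$. Then $|r|\le\frac12$, and $\mathcal L$ equals
$$\mathcal L_r:=y^2-6ryv^2+(5r^2-\tfrac23)v^4=h^2-4rhv^2-\tfrac23v^4.$$
Take
$$F_r=vh|h|+\tfrac23hv^3+\tfrac4{15}rv^5 .$$
The operator $v\partial_y+u\partial_v$ sends $h$ to $v(1-2ru)$. Therefore
$$\mathcal L_r+v\,\partial_yF_r+u\,\partial_vF_r=\big(h^2+2|h|v^2-4rhv^2\big)(1+u\operatorname{sgn}h)\ \ge0.\tag{2.1}$$

If $s>\frac56$, put $r=s-\frac13$ and $h=y-rv^2$. Then $\mathcal L=h^2-2yv^2+\frac23rv^4$. The function $F=y^2v-\frac23ryv^3+\frac15r^2v^5$ gives
$$\mathcal L+v\,\partial_yF+u\,\partial_vF=h^2(1+u)\ge0.$$
The case $s<-\frac56$ follows from the symmetry $(y,v,u)\mapsto(-y,-v,-u)$. ∎

**Lemma 2.3.** *Every interior point of $K$ is the moment of a loop.*

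*Proof.* Concatenating loops adds their moments. Dilating a loop by $\epsilon$, that is, replacing $y(t)$ by $\epsilon^2y(t/\epsilon)$, multiplies its moment by $\epsilon^5$. So the moments form a convex cone, and it suffices to show that its closure contains $K$.

Let $b\ge1$ and $r\in\mathbb R$. Consider the periodic trajectory on which $v$ rises from $-1$ to $1$ with $u=1/b$ and falls back with $u=-1$, both switchings occurring at $y=r$. On the two arcs,
$$y=r-\tfrac b2(1-v^2)\qquad\text{and}\qquad y=r+\tfrac12(1-v^2).$$
The time averages of $y^2$, $yv^2$ and $v^4$ are
$$r^2+\tfrac23(1-b)r+\tfrac2{15}(1-b+b^2),\qquad \tfrac r3+\tfrac{1-b}{15},\qquad\tfrac15 .$$
This vector lies in the closure, since a loop may join the periodic trajectory, follow it arbitrarily many times, and return.

The vector equals $\frac15(\Gamma(s),s,1)$ if $b=1$, $r=\frac35s$ and $|s|\le\frac56$. The same holds if $b=2r$, $r=s-\frac13$ and $s\ge\frac56$. Symmetry covers $s\le-\frac56$. These vectors generate $K$ as a closed convex cone. ∎

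In particular, compactly supported functions satisfy the sharp inequality $\int\dot y^4\le\frac32\|\ddot y\|_\infty^2\int y^2$. This special case belongs to a family of Kolmogorov-type inequalities treated by Arestov [2].

**A normal form.** Suppose that $f$ and $Lf$ are independent. Fix a complement $H$ of their span, and write $x=vf+yLf+\xi$ with $\xi\in H$. Put
$$G=yL^2f+v^2\Phi(f),\qquad z=\pi x-\pi\Psi\big(f,\tfrac12y^2Lf+y\xi\big).$$

**Lemma 2.4.** *Near the origin,*
$$\dot x=uf+vLf+G+O(\omega^3+|\xi|),\tag{2.2}$$
$$\dot z=Lz+\pi\big(y^2W+yv^2P+v^4Q\big)+R(y,v)+O(\omega^6+\omega^2|\xi|+|\xi|^2),\tag{2.3}$$
*where $R$ is a polynomial of weight $5$. In particular, $\dot v-u$, $\dot y-v$ and $\dot\xi$ are $O(\omega^2+|\xi|)$.*

*Proof.* Give $\xi$ weight $3$. Formula (2.2) is the Taylor expansion of $f_0$ up to weight $2$.

Let dots stand for terms of weight at least $5$. Since $\pi$ annihilates $f$, $\Phi(f)$ and $D^3f_0(0)(f,f,f)$,
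$$\pi\dot x=L\pi x+\pi\Big[\Psi(f,vyLf+v\xi)+y^2\Phi(Lf)+\tfrac12yv^2D^3f_0(0)(f,f,Lf)+v^4Q\Big]+\cdots.$$
The vector $\dot yLf+\dot\xi$ differs from $f_0(x)$ by a multiple of $f$, and $\pi\Psi(f,f)=0$. Hence
$$\frac d{dt}(\pi x-z)=\pi\Psi\big(f,\,yf_0(x)+\dot y\,\xi\big)=\pi\Psi(f,\,vyLf+yG+v\xi)+\cdots.$$
Subtract the two formulas, and use $L\pi x=Lz+\frac12y^2\pi L\Psi(f,Lf)+\cdots$. This gives (2.3), with the coefficients (1.1). ∎

We can now prove the main result of this section.

**Theorem 2.5.** *If $\Sigma(M)$ is STLC, then $\Lambda_M(m)\in N$ for some nonzero $m\in K$.*

*Proof.* Let $M=1$. If $Lf$ is a multiple of $f$, then $W\in N$ by (1.1), and $m=(1,0,0)$ will do. So assume that $f$ and $Lf$ are independent and that no such $m$ exists.

The image of the base of $K$ under $\pi\Lambda_1$ is compact and convex, and it does not contain $0$. Hence some linear form $\ell$ on $\mathbb R^n/N$ is positive on it. Apply Lemma 2.2 to $\mathcal L=\ell\pi(y^2W+yv^2P+v^4Q)$, obtaining $F$ and $\delta$.

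Consider a trajectory on $[0,T]$ with $T$ small, and put $\Omega=\int_0^T\omega^4$. From $|x(t)|\le Ct$ and $|\dot y|\le C|x|$ we get $\omega\le CT$. The Gronwall and Cauchy–Schwarz inequalities give
$$\sup|\xi|\le C\int_0^T\omega^2\le C\sqrt{T\Omega}.$$
Thus $\int_0^T(\omega^5+\omega^2|\xi|+|\xi|^2)\le CT\Omega$, and (2.3) gives $\sup|z|\le C\Omega$.

Since $\partial_yF=O(\omega^3)$ and $\partial_vF=O(\omega^4)$, Lemma 2.4 yields
$$\frac d{dt}(\ell z+F)\ge\delta(y^2+v^4)-C\big(|z|+\omega^5+\omega^2|\xi|+|\xi|^2\big).$$
So $(\ell z+F)(x(T))\ge(c-CT)\Omega\ge0$ for small $T$. But $\ell z+F$ is a $C^1$ function of $x$ that vanishes at the origin, with differential $\ell\pi\neq0$ there. It takes negative values arbitrarily close to the origin, so the system is not STLC. ∎

**Remark 2.6.** The term $vy\,\Psi(f,Lf)$ is absent from (2.3) because $vy$ is, to leading order, a total derivative. For the same reason, the subspace condition $S_k=\mathbb R^n$ of [11, Theorem 2.8] is not sufficient for accessibility. The system $\dot x=(u,x_1,x_1x_2)$ satisfies that condition and conserves $x_3-\frac12x_2^2$. We make no use of that theorem.

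### 2.1. Consistency with Kawski's Condition

Suppose that $\Sigma(M)$ is STLC for every $M>0$. Normalize $m_1=1$ in Theorem 2.5, so that $m$ stays bounded, and let $M\to0$. We obtain $W\in N$. By Proposition 2.1, $N$ is spanned by the vectors $L^jf$ and $L^jD^3f_0(0)(f,f,f)$. This is exactly Kawski's condition [7], in the form given in [3, Theorem 1.13].

## 3. Small-Time Local Controllability and the Critical Amplitude

In Theorems 3.1–3.3 we assume that $f$ and $Lf$ are independent. Nothing is lost for quadratic drifts. Indeed, if $V$ is a line, then either Proposition 2.1 rules out STLC or the line is invariant.

We begin with a converse to Theorem 2.5. It uses the standard method of control variations and a fixed point argument; see [8].

**Theorem 3.1.** *Suppose that $N=V$, and that the smallest $L$-invariant subspace containing $f,W,P,Q$ is $\mathbb R^n$. If $\Lambda_M(m)\in V$ for some interior point $m$ of $K$, then $\Sigma(M)$ is STLC.*

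*Proof.* Let $M=1$, fix $T>0$, and put $d=n-\dim V$. The kernel of $\pi\Lambda_1$ meets the open cone $\operatorname{int}K$. So $\pi\Lambda_1$ maps this cone onto $\mathcal U=\pi\operatorname{Span}\{W,P,Q\}$. By Lemma 2.3, each $g\in\mathcal U$ is the image of the moment of a loop. Fix one such loop for each $g$.

By the rank assumption, the vectors $e^{(T-t)L}g$, with $g\in\mathcal U$ and $t$ in any open interval, span $\mathbb R^n/V$. Choose distinct $t_1,\dots,t_d\in(0,T/2)$ and $g_j\in\mathcal U$ so that the vectors $b_j=e^{(T-t_j)L}g_j$ form a basis. Also choose a linear map $\zeta\mapsto u_\zeta$, from $V$ to bounded functions supported in $[T/2,T]$, such that
$$\int_0^Te^{(T-t)L}f\,u_\zeta(t)\,dt=\zeta.$$

Let $\mathcal B$ be the closed unit ball of $V\times\mathbb R^d$ for the norm $\max(|\zeta|,|s_1|,\dots,|s_d|)$. Fix $\kappa\ge1$. To $(\zeta,s)\in\mathcal B$ we associate the following control.

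- Starting at time $t_j$, use the control of the loop for $(\operatorname{sgn}s_j)g_j$, dilated by $\epsilon|s_j|^{1/5}$.
- On $[T/2,T]$, use $\kappa\epsilon^3u_\zeta$.
- At all other times, use $0$.

For small $\epsilon$ this control is admissible. It depends continuously on $(\zeta,s)$ in $L^1$.

Let $(\bar y,\bar v)$ be the response of the double integrator to the loops alone. It vanishes outside a set $\mathcal I$ of measure $O(\epsilon)$, and $\bar v=O(\epsilon)$, $\bar y=O(\epsilon^2)$. The difference $w=x-\bar vf-\bar yLf$ satisfies
$$\dot w=Lw+\kappa\epsilon^3u_\zeta f+O(\epsilon^2\mathbf 1_{\mathcal I}+|w|^2).$$
Writing $O_\kappa$ when the constant may depend on $\kappa$, we get $w=O_\kappa(\epsilon^3)$ and
$$x(T)=\kappa\epsilon^3\zeta+O(\epsilon^3)+O_\kappa(\epsilon^6).$$
Thus $v-\bar v$, $y-\bar y$ and $\xi$ are $O_\kappa(\epsilon^3)$, and (2.3) becomes
$$\dot z=Lz+\pi(\bar y^2W+\bar y\bar v^2P+\bar v^4Q)+O_\kappa(\epsilon^5\mathbf 1_{\mathcal I}+\epsilon^6).$$
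Since $\pi x=z+O(|x|^2)$, it follows that
$$\pi x(T)=\epsilon^5\sum_js_jb_j+O_\kappa(\epsilon^6).$$

Let $p$ be a linear projection onto $V$, and identify $\mathbb R^n/V$ with $\mathbb R^d$ through the basis $(b_j)$. The continuous map
$$\Theta(\zeta,s)=\big(\kappa^{-1}\epsilon^{-3}px(T),\ \epsilon^{-5}\pi x(T)\big)$$
differs from the identity by at most $C/\kappa+C_\kappa\epsilon$. Choose $\kappa$, and then $\epsilon$, to make this at most $\frac12$. For $q\in\frac12\mathcal B$, Brouwer's theorem gives a fixed point of $a\mapsto a-\Theta(a)+q$ in $\mathcal B$. Hence $\Theta(\mathcal B)\supset\frac12\mathcal B$, and the points $x(T)$ fill a neighborhood of the origin. ∎

It follows that $K$ cannot be replaced by a smaller closed cone in Theorem 2.5. Indeed, let $m\in\operatorname{int}K$, and let $\Lambda:\mathbb R^3\to\mathbb R^2$ be linear with kernel $\mathbb Rm$. The system $\dot x=\big(u,x_1,\Lambda(x_2^2,x_2x_1^2,x_1^4)\big)$ is STLC for $M=1$, and only multiples of $m$ are mapped into $N$ by $\Lambda_1$.

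At the critical amplitude, the leading term of (2.3) has mean zero along a family of periodic trajectories. One might expect the higher order terms to decide the outcome. The next theorem gives conditions under which they cannot restore controllability.

**Theorem 3.2.** *Suppose that $W\notin N$ and that, for some $|r|<\frac12$,*
$$MP\equiv-6rW,\qquad M^2Q\equiv(5r^2-\tfrac23)W\pmod N.$$
*Suppose also that either (a) $\dim N=2$, or (b) $3rL^2f+M\Phi(f)\notin\operatorname{Span}\{f,Lf\}$. Then $\Sigma(M)$ is not STLC.*

*Proof.* Let $M=1$, so that the term of weight $4$ in $(y,v)$ in (2.3) is $\mathcal L_r\,\pi W$. Choose $\xi_0\in H$ with $\pi\xi_0=\pi W$. Suppose that a trajectory satisfies $x(T)=-s\xi_0$ with $s>0$. We show that this is impossible when $T$ is small. Note that $s\le CT$, that $\omega\le CT$, and that $y$ and $v$ vanish at $t=0$ and at $t=T$.

Put $h=y-rv^2$ and $\eta=\operatorname{sgn}h$, with $\operatorname{sgn}0=1$. The quantity $\gamma=1+\eta u=|u+\eta|$ measures the deviation of $u$ from the feedback $-\eta$. Let $D$ be the right side of (2.1). Since $|r|<\frac12$, we have $D\ge c\,\omega^2|h|\gamma$. Define
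$$\Delta=\int_0^TD,\qquad E=\sup_{[0,T]}(\omega^3+|\xi|)+\int_0^T\omega^2\gamma,\qquad B=\sqrt{T\Delta}+TE.$$

*Step 1: averaging identities.* Call a *spline* a continuous function of $(y,v)$ that is polynomial on each side of the parabola $h=0$. Let $X=v\partial_y-\eta\partial_v$, acting on each side separately. By Lemma 2.4, a spline $Y$ of weight $k\ge2$ satisfies
$$\dot Y=XY+O(\omega^{k-1}\gamma+\omega^k+\omega^{k-2}|\xi|)\quad\text{a.e.}\tag{3.1}$$
At times when $h=0$ either polynomial may be used, because the two differ by a multiple of $h$ and $\dot h=0$ at almost all such times.

The spline
$$A=v^2+\frac{2|h|}{1+2r\eta}$$
satisfies $XA=0$ and $c\,\omega^2\le A\le C\omega^2$. Direct differentiation gives
$$v^2-\tfrac13A=X\big[\tfrac13\eta v(A-v^2)\big],\qquad y-rA=X\big[\tfrac16v(v^2-3A)\big].\tag{3.2}$$
Both expressions in square brackets are splines of weight $3$.

Moreover, any function that is a polynomial of weight $5$ on each side equals $XY$ for some spline $Y$ of weight $6$. To see this, use $(A,v)$ as coordinates on each side, so that $X=-\eta\partial_v$, and integrate in $v$. On the parabola both primitives are multiples of $v^6=A^3$. Adding a multiple of $A^3$ to one of them makes them agree there.

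*Step 2: the deviation.* Let $\delta>0$ and $\chi=\max(-\delta,\min(h,\delta))$. By Lemma 2.4,
$$v\dot h\ge(1-2|r|)v^2-C(\omega^3+|\xi|).$$
Since $v\chi$ vanishes at both ends,
$$\int_{\{|h|<\delta\}}v\dot h=-\int_0^T\dot v\chi\le CT\delta.$$
Hence $\int_{\{|h|<\delta\}}v^2\le CT(\delta+E)$.

Where $|h|<\delta$ we have $\omega^2\gamma\le C(v^2+\delta)$, and elsewhere $\omega^2\gamma\le CD/\delta$. So $\int_0^T\omega^2\gamma\le C(\Delta/\delta+T\delta+TE)$. Taking the infimum over $\delta$ gives
$$\int_0^T\omega^2\gamma\le CB.$$

*Step 3: the state.* By (3.1), $\frac d{dt}A^{3/2}=O(\omega^2\gamma+\omega^3+|\xi|)$. Therefore $\sup\omega^3\le CB$.

Let $\theta$ be the $H$-component of $rL^2f+\frac13\Phi(f)$. Integrating (2.2) with the help of (3.1) and (3.2), we find
$$\xi(t)=\theta\int_0^tA+O(B).$$
In case (a), $N=\operatorname{Span}\{f,Lf\}$ and $\theta=0$. In case (b), $\theta\ne0$, and taking $t=T$ gives $\int_0^TA\le C(B+s)$. In both cases $E\le C(B+s)$. For small $T$ the term $TE$ can be absorbed, and we obtain
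$$E^2+B^2\le C\mathcal E,\qquad\text{where }\ \mathcal E=T\Delta+s^2.$$

*Step 4: conclusion.* Put $Z=z+F_r\,\pi W$. By (2.1), (2.2) and (2.3),
$$\dot Z=LZ+D\,\pi W+\tilde R+O(\omega^6+\omega^2|\xi|+|\xi|^2).$$
Here $\tilde R=R-F_rL\pi W+G^y\,\partial_yF_r\,\pi W$, and $G^y$ is the $y$-coordinate of $G$. On each side of the parabola, $\tilde R$ is a polynomial of weight $5$. By Step 1, and (3.1) with $k=6$,
$$\Big|\int_0^t\tilde R\Big|\le C\sup\omega^6+C\int_0^T(\omega^5\gamma+\omega^6+\omega^4|\xi|)\le CE^2.$$

It remains to bound the term $\omega^2|\xi|$. In case (b), Step 3 gives $\int_0^T\omega^2|\xi|\le CE\int_0^TA\le C\mathcal E$. In case (a), $\pi$ is injective on $H$, so $|\xi|\le C(|Z|+\omega^4)$ for small $T$. Hence $\omega^2|\xi|\le C(|Z|+\omega^6)$. In both cases,
$$\Big|Z(t)-\pi W\int_0^tD\Big|\le C\int_0^t|Z|+C\mathcal E.$$
Gronwall's inequality gives $\sup|Z|\le C(\Delta+\mathcal E)$, and then $Z(T)=\Delta\,\pi W+O(\mathcal E)$. But $Z(T)=-s\,\pi W$. Therefore
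$$\Delta+s\le C(T\Delta+s^2)\le CT(\Delta+s),$$
which is impossible for small $T$. ∎

We now specialize to quadratic drifts and obtain the central result of the paper.

**Theorem 3.3.** *Let $f_0(x)=Lx+\Phi(x)$, with $f$ and $Lf$ independent.*

1. *If $\Sigma(M)$ is STLC, then $\Phi(f)\in V$ and $W-\lambda P\in V$ for some $\lambda$ with $\sqrt{24/5}\,|\lambda|\le M$.*
2. *Suppose that $V\ne\mathbb R^n$, $\Phi(f)\in V$, $W-\lambda P\in V$, and $V+\operatorname{Span}\{L^jP:j\ge0\}=\mathbb R^n$. Put*
$$M_*=\sqrt{24/5}\;|\lambda|.$$
*Then $\Sigma(M)$ is STLC for $M>M_*$ and is not STLC for $M<M_*$.*
3. *Suppose, in addition to the hypotheses of part 2, that $\dim V=2$ or that $L^2f-2\lambda\Phi(f)\notin\operatorname{Span}\{f,Lf\}$. Then $\Sigma(M)$ is STLC if and only if $M>M_*$.*

*When $V=\ker\ell$ is a hyperplane, the hypotheses of part 2 reduce to $\ell\Phi(f)=0$ and $\ell P\ne0$, with $\lambda=\ell W/\ell P$.*

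*Proof.* We have $\frac95s^2+\frac23\ge\sqrt{24/5}\,|s|$, with equality at $s^2=\frac{10}{27}<(\frac56)^2$. By convexity, $\Gamma(s)\ge\sqrt{24/5}\,|s|$ for all $s$. So $m_2/m_1$ ranges over $[-\sqrt{5/24},\sqrt{5/24}]$ on $K\setminus\{0\}$, and over the corresponding open interval on $\operatorname{int}K$.

Here $Q=0$, and $\Phi(f)\in V$ implies $N=V$. Part 1 follows from Proposition 2.1 and Theorem 2.5.

In part 2 we have $P\notin V$, so $\lambda$ is unique. The two claims follow from Theorem 3.1 and part 1.

For part 3 it remains to treat $M=M_*>0$. Put $r=-M/(6\lambda)$, so that $r^2=\frac2{15}<\frac14$. Then $W\notin V$, $MP\equiv-6rW$ and $5r^2-\frac23=0$. Moreover,
$$3rL^2f+M\Phi(f)=3r\big(L^2f-2\lambda\Phi(f)\big).$$
So Theorem 3.2 applies. ∎

**Example 3.4.** The system $\dot x=(u,\ x_1+x_1^2,\ x_1x_2+x_2^2)$ has its drift in $\mathcal C$. Here $V=\operatorname{Span}\{\mathbf e_1,\mathbf e_2\}$, $W=\mathbf e_3$ and $P=-\mathbf e_3$. It is STLC if and only if $M>\sqrt{24/5}$.

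The familiar quartic system $\dot x=(u,\ x_1,\ x_2^2-x_1^4)$ has $W=\mathbf e_3=-Q$ and $P=0$. Since $\min\Gamma=\frac23$, Theorems 2.5, 3.1 and 3.2 (with $r=0$) show that it is STLC if and only if $M>\sqrt{2/3}$.

In dimension three, Theorem 3.3 accounts for every dependence on the amplitude.

**Proposition 3.5.** *Let $n=3$ and let the drift be quadratic. If $\dim V=2$, $\Phi(f)\in V$ and $P\notin V$, then $\Sigma(M)$ is STLC if and only if $M>M_*$. In all other cases, $\Sigma(M)$ is STLC either for every $M$ or for none.*

*Proof.* The first claim is Theorem 3.3. If $V=\mathbb R^3$, the linear test gives STLC for every $M$. If $\Phi(f)\notin V$ or $\dim V=1$, the system is never STLC.

So let $\dim V=2$, $\Phi(f)=\alpha_0f+\alpha_1Lf$ and $P\in V$. The last condition means that $\alpha_1\Psi(f,Lf)\in V$. If $W\notin V$, part 1 of Theorem 3.3 rules out STLC. If $W$ and $\Psi(f,Lf)$ both lie in $V$, then $\Phi(Lf)\in V$ by (1.1), and the plane $V$ is invariant.

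There remains the case $\alpha_1=0$. Then $(\dot y,\dot\xi)$ is an affine function of $v$, and the coefficient of $v$ is a planar vector field equal to $\partial_y$ at the origin. Let $\tilde z(y,\xi)$ be an analytic local first integral of this field, with $\tilde z(0)=0$ and $d\tilde z(0)=\pi$. Then
$$\dot{\tilde z}=a(y)+\tilde z\,b(y,\tilde z),\qquad a(0)=a'(0)=0.$$
If $a\equiv0$, or if $a$ vanishes to even order, then $\tilde z$ cannot take both signs on the small-time reachable set, whatever $M$ is.

Suppose that $a$ vanishes to odd order $k\ge3$. Repeat the proof of Theorem 3.1 with $d=1$, using a loop with $\int y^k\neq0$ and its negative, dilated by $\epsilon|s|^{1/(2k+1)}$. Since $y=\bar y+O_\kappa(\epsilon^3)$, we get
$$\tilde z(T)=c'\epsilon^{2k+1}s+O_\kappa(\epsilon^{2k+2}),\qquad c'\ne0.$$
The fixed point argument applies in the local coordinates $(px,\tilde z)$. Rescaling $f$ does not change $k$, so the system is STLC for every $M$. ∎

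## 4. Applications: The Sprott and Lorenz Systems

**The Sprott ring.** We apply the same input at two adjacent nodes.

**Proposition 4.1.** *Consider the ring (1.2) with $f=\mathbf e_1+\mathbf e_2$. If $n$ is odd, it is STLC for every $M$. If $n$ is even, it is STLC for $M>M_*$ and is not for $M<M_*$, where*
$$M_*=\sqrt{6/5}\;|1+\mu|.$$
*If $n$ is even and $(n,\mu)\neq(4,-2)$, it is STLC if and only if $M>M_*$.*

*Proof.* Let $J\mathbf e_i=\mathbf e_{i+1}$, and let $\odot$ be the componentwise product. Then $L=-\mu I-J$ and $\Phi(x)=J^{-1}(x\odot x)$. The subspace $V$ is the range of $I+J$. For odd $n$ it is $\mathbb R^n$, and the linear test applies.

For even $n$ we have $V=\ker\ell$, where $\ell x=x_1-x_2+\dots-x_n$. Moreover,
$$\ell L=(1-\mu)\ell,\qquad \ell\Psi(x,x')=-2\ell(x\odot x').$$
The vectors $\Phi(f)=J^{-1}f$ and $\Phi(Jf)=f$ lie in $V$, and
$$\ell\Psi(f,Jf)=2,\qquad \ell\Psi(f,J^2f)=0,\qquad \ell\Psi(f,J^{-1}f)=-2.$$
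By (1.1), $\ell P=2$ and $\ell W=2\mu-4\mu+(\mu-1)=-(1+\mu)$. Thus $\lambda=-(1+\mu)/2$.

The fourth coordinates of $f$ and $Lf$ vanish. The fourth coordinate of $L^2f-2\lambda\Phi(f)$ is $1$ if $n\ge6$, and $2+\mu$ if $n=4$. Theorem 3.3 gives the result. ∎

**The Lorenz system.** At the resonance left aside in [11], the nonlinearity can make up for the failure of the linear test.

**Proposition 4.2.** *Consider (1.3) with $(\beta-\sigma)(\beta-1)=\sigma\rho$. Let $f=(\phi_1,\phi_2,\phi_3)$ with $\phi_1\phi_3\ne0$, and put $\tau=\sigma\phi_2+(\beta-\sigma)\phi_1$. The system is STLC if and only if*
$$\tau\ne0,\qquad \sigma(\phi_2^2+\phi_3^2)=(\beta-1)\phi_1\phi_2,$$
*and*
$$M>\sqrt{\frac{24}5}\;\left|\frac{\tau\,\phi_3\,\big(\sigma\phi_2+(1-\frac\beta2)\phi_1\big)}{\phi_1^3\,\phi_2}\right|.$$

*Proof.* Put $k=(\beta-1)/\sigma\ne0$, $q=(1,k,0)$ and $\nu=\beta-\sigma-1$. The resonance gives $Lf=-\beta f+\tau q$ and $Lq=\nu q$. If $\tau=0$, then $V$ is a line and the system is not STLC. Otherwise $V=\operatorname{Span}\{f,q\}$ is a plane, and
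$$\det(f,q,\Phi(f))=\phi_1(k\phi_1\phi_2-\phi_2^2-\phi_3^2).$$
So the second condition is equivalent to $\Phi(f)\in V$, and it is necessary by Proposition 2.1.

Assume that it holds. Then $\phi_2\neq0$ and $V=\ker\ell$, where $\ell=(-k\phi_2,\phi_2,\phi_3)$. We compute
$$\ell L=-\beta\ell,\quad \ell\Phi(q)=k\phi_3,\quad \ell\Psi(f,q)=k\phi_1\phi_3,\quad \Phi(f)=\frac{\phi_1\phi_2}{\phi_3}(f-\phi_1q).$$
With $L^2f=\beta^2f+\tau(\nu-\beta)q$, formula (1.1) gives
$$\ell W=k\phi_3\tau\big(\tau-(\nu+\tfrac\beta2)\phi_1\big),\qquad \ell P=k\phi_1^3\phi_2\neq0.$$
Finally, $\tau-(\nu+\frac\beta2)\phi_1=\sigma\phi_2+(1-\frac\beta2)\phi_1$. Theorem 3.3 gives the result. ∎

For example, let $(\sigma,\rho,\beta)=(1,4,3)$ and $f=(1,1,1)$. Then $\lambda=\frac32$, and the system is STLC if and only if $M>\sqrt{54/5}$.

## 5. Conclusions

The bound on the control is part of the answer to the local controllability problem for quadratic systems. Under the hypotheses of Theorem 3.3, the critical amplitude is the universal constant $\sqrt{24/5}$ times a ratio of two brackets, and it can be computed from $L$, $\Phi$ and $f$ by linear algebra. In dimension three this describes every case in which the amplitude matters.

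Two questions remain open in higher dimensions. We have not decided the single value $M=M_*$ when $\dim V\ge3$ and $L^2f-2\lambda\Phi(f)\in\operatorname{Span}\{f,Lf\}$, as happens for the Sprott ring with $(n,\mu)=(4,-2)$. Also, when the rank assumption in Theorem 3.3 fails, the necessary condition still holds, but longer brackets may produce further thresholds.

## References

[1] C. O. Aguilar, *Local controllability of control-affine systems with quadratic drift and constant control-input vector fields*, Proc. 51st IEEE Conference on Decision and Control, 2012.

[2] V. V. Arestov, *On sharp inequalities between the norms of functions and their derivatives* (in Russian), Acta Sci. Math. (Szeged), 33 (1972), pp. 243–267.

[3] K. Beauchard and F. Marbach, *A unified approach of obstructions to small-time local controllability for scalar-input systems*, arXiv:2205.14114.

[4] K. Beauchard and F. Marbach, *Some quartic control results for scalar-input systems*, arXiv:2608.28582.

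[5] A. T. Fuller, *Relay control systems optimized for various performance criteria*, Proc. First IFAC World Congress, Moscow, 1960.

[6] L. Giraldi, P. Lissy, C. Moreau and J.-B. Pomet, *Necessary conditions for local controllability of a particular class of systems with two scalar controls*, ESAIM Control Optim. Calc. Var., 30 (2024), article 4.

[7] M. Kawski, *A necessary condition for local controllability*, Contemp. Math., 68 (1987), pp. 143–155.

[8] M. Kawski, *High-order small-time local controllability*, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, pp. 431–467.

[9] F. Marbach, *Small-time local controllability of nonlinear ODEs*, habilitation thesis, Université PSL, 2026, arXiv:2612.49070.

[10] J. Melody, T. Başar and F. Bullo, *On nonlinear controllability of homogeneous systems linear in control*, IEEE Trans. Automat. Control, 48 (2003), pp. 139–143.

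[11] M. R. Mouyebe and A. M. Bloch, *On the local controllability of a class of quadratic systems*, arXiv:2410.04770.

[12] H. J. Sussmann, *Lie brackets and local controllability: a sufficient condition for scalar-input systems*, SIAM J. Control Optim., 21 (1983), pp. 686–713.

[13] H. J. Sussmann, *A general theorem on local controllability*, SIAM J. Control Optim., 25 (1987), pp. 158–194.

[14] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
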